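# The Price of Scale Invariance in Dependence Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an estimator of the normalized Hilbert–Schmidt dependence measure can be invariant to increasing transformations of the coordinates without losing its rate exponent. We consider $m$ observations of two $d$-dimensional vectors with continuous marginals, under the source condition of Reddi & Póczos (2013) for a Gaussian, Laplace or similar kernel. Without invariance, the minimax error is $m^{-1/2}$ up to a factor $\sqrt{\log m}$, in every dimension. Invariant estimators attain $m^{-1/2+o(1)}$ if and only if $d=o(\log m)$. When $d/\log m\to\infty$ and $d=m^{o(1)}$, their minimax error is $m^{-1/3+o(1)}$, and the lower bound also applies to every independence test based on coordinatewise ranks. The upper bounds extend to conditional dependence under two source conditions of the same kind.

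## 1. Introduction

The dependence between two quantities should be the same whether they are recorded in grams, in kilograms or on a logarithmic scale. The measure $D_{HS}$ of Fukumizu et al. (2008) has this property, but its kernel estimator does not. Reddi & Póczos (2013) obtained an invariant estimator by replacing the observations with their ranks. Under a source condition they proved an error bound that is at best $m^{-1/14}$, both with and without ranks. They concluded that invariance costs no efficiency and brings no curse of dimensionality.

Equal upper bounds do not settle either point. Moreover, their analysis assumes that the source condition holds after the copula transformation, which can destroy it. An invariant estimator does not know the scale in which the dependence is regular. The question is how much this costs the best invariant estimator.

We show that there is a threshold at $d\asymp\log m$. Below it, invariance costs a factor $m^{o(1)}$. Above it, invariance changes the exponent of the rate. For example, at $d=\lceil\log^2m\rceil$ the optimal error rises from $m^{-1/2+o(1)}$ to $m^{-1/3+o(1)}$.

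**Main contributions:** Assume continuous marginals and the source condition of Reddi and Póczos, for a kernel that is admissible in the sense of Definition 1.

1. We prove that invariant estimators achieve the unrestricted exponent $1/2$ exactly when $d=o(\log m)$.
2. We prove that their optimal exponent is $1/3$ when $d/\log m\to\infty$ and $d=m^{o(1)}$.
3. For every $d\ge2$, we determine the logarithm of their loss relative to $m^{-1/2}$ up to absolute constants.
4. We construct one rank kernel that dominates all monotonically transformed Gaussian kernels and their mixtures, up to a small ridge term and a factor that is polylogarithmic in fixed dimension.
5. We extend the upper bounds to conditional dependence and to sets of variables, when the source condition holds for the pairs involved.

**Related work:** The closest work is Reddi & Póczos (2013), which builds on Póczos et al. (2012). Ranks lose no asymptotic information in Gaussian copula models (Hoff et al., 2014), and rank tests are rate optimal against sparse Gaussian alternatives in high dimension (Han et al., 2017; Drton et al., 2020). Singh & Póczos (2017) exhibit a different limitation of ranks, which arises as a correlation tends to one.

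For a given kernel, Kalinke & Szabó (2024) obtain the minimax rate of the unnormalized measure HSIC, and Bach (2026) studies divergence estimation under Sobolev smoothness. Hagrass et al. (2024) study two-sample testing under source conditions. They show that the MMD test is limited to the exponent $2a/(2a+1)$, and that spectral regularization improves on it. We find that in high dimension this exponent limits every invariant procedure.

Several of our tools are borrowed. The rank kernel combines range trees (Bentley, 1980; Chan, 2017) with random binning (Rahimi & Recht, 2007). Related factorizations of boxes appear in Matoušek et al. (2020), and Schuler et al. (2024) use a data-dependent orthant kernel for regression in fixed dimension. Our bias correction follows the idea of Robins et al. (2008) and Kong & Valiant (2018). The high-dimensional estimator uses the variational method of Nguyen et al. (2010), with chaining in the spirit of Maurer (2016). The lower bound uses Ingster's second moment method for sparse alternatives (see Baraud, 2002).

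**Notation:** The symbols $c,C$ denote positive absolute constants, and $m$ exceeds an absolute constant. We write $P$ for the law of $(X,Y)\in\mathbb R^p$, $Q=P_X\otimes P_Y$ and $r=dP/dQ$. Unmarked norms of functions are $L^2(Q)$ norms. A kernel $\kappa$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_\kappa$ and integral operator $T_\kappa$ on $L^2(Q)$. The symbol $\preceq$ denotes the positive semidefinite order. A *box* is a product of intervals. All one-dimensional marginals are assumed continuous.

## 2. Hilbert–Schmidt Dependence in a Known Scale

We use the kernel-free expression of Fukumizu et al. (2008),
$$D_{HS}(X,Y)=\|r-1\|^2=\|r\|^2-1 .$$
A *warp* is a map $g(z)=(g_1(z^1),\dots,g_p(z^p))$ with each $g_i:\mathbb R\to\mathbb R$ nondecreasing. A *change of scale* is a bijective warp.

**Definition 1.** *The class $\mathcal K_p$ consists of the kernels*
$$\kappa(z,z')=\int\exp\big(-\tfrac12\|g_v(z)-g_v(z')\|_2^2\big)\,\nu(dv),$$
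*where $(g_v)$ is a measurable family of warps and $\nu$ is a probability measure on a standard Borel space. Such a kernel is admissible if it is a continuous function of $z-z'$ that vanishes at infinity.*

The Gaussian, Laplace, Matérn and inverse multiquadric kernels, with any bandwidth and unit diagonal, are Gaussian scale mixtures. All are admissible.

Given kernels $k_X,k_Y$, let $T_X^\circ,T_Y^\circ$ be the integral operators of the centered kernels on $L^2(P_X),L^2(P_Y)$. Throughout, $a\in[1/4,1/2]$.

**Definition 2.** *(Source condition) The pair $(X,Y)$ satisfies $(S_a)$ for kernels $k_X,k_Y$ from the classes $\mathcal K$ if $P\ll Q$ and*
$$r-1=(T_X^\circ\otimes T_Y^\circ)^a u\quad\text{with }\|u\|\le1 .$$

When the RKHSs are dense in $L^2$, an eigenfunction expansion turns this into
$$\big\|\Sigma_{YY}^{-1/2-a}\,\Sigma_{YX}\,\Sigma_{XX}^{-1/2-a}\big\|_{HS}\le1,$$
where the $\Sigma$'s are the usual covariance operators. Thus $(S_{1/4})$ is the assumption of Reddi and Póczos, with the norm bounded by one. It implies $D_{HS}\le1$. We do not assume that $r$ is bounded.

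For an admissible $k$ on $\mathbb R^d$, let $\mathcal P_a(k)$ be the set of laws on $\mathbb R^d\times\mathbb R^d$ satisfying $(S_a)$ with $k_X=k_Y=k$. The minimax risk for $m$ i.i.d. observations is
$$\mathcal R_a(m,d)=\inf_{\widehat D}\ \sup_{P\in\mathcal P_a(k)}\mathbb E\,|\widehat D-D_{HS}| .$$
Our bounds are uniform in $k$, so we omit it from the notation. The first result provides the benchmark.

**Theorem 1.** *(Known scale) For every $d$ and every admissible $k$,*
$$c/\sqrt m\ \le\ \mathcal R_a(m,d)\ \le\ C\sqrt{\log m/m}.$$

Complete proofs of Theorems 1–6 are in the supplementary material.

## 3. The Price of Invariance

**Definition 3.** *A statistic is invariant if it is unchanged when one change of scale is applied to all the $X_i$ and another to all the $Y_i$. We write $\mathcal R_a^{\rm inv}(m,d)$ for the minimax risk among invariant estimators.*

Every function of the coordinatewise ranks is invariant. Put
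$$\ell=\lfloor\log_2m\rfloor,\qquad \Phi=\min\Big\{m,\binom{\ell+d}{d}\Big\}.$$
Our main result is the following.

**Theorem 2.** *(Price of invariance) Let $k$ be admissible. In the asymptotic statements, $d$ and $k$ may depend on $m$.*

*(i) For every $d\ge2$,*
$$c\,\Phi^{c}\,m^{-1/2}\ \le\ \mathcal R^{\rm inv}_{1/4}(m,d)\ \le\ C\,\Phi^{6}\,m^{-1/2}.$$

*(ii) We have $\mathcal R^{\rm inv}_{1/4}(m,d)=m^{-1/2+o(1)}$ if and only if $d=o(\log m)$.*

*(iii) If $d/\log m\to\infty$ and $d=m^{o(1)}$, then for every $a\in[1/4,1/2]$,*
$$\mathcal R^{\rm inv}_a(m,d)=m^{-\frac{2a}{2a+1}+o(1)}.$$
*In particular, $\mathcal R^{\rm inv}_{1/4}(m,d)=m^{-1/3+o(1)}$.*

Even in fixed dimension, one cannot obtain the upper bound by applying Theorem 1 to the copula. To see this, let $X$ and $Y$ be uniform on $[-2,-1]\cup[1,2]$, and let $r=1+\rho\,xy\,e^{-(x^2+y^2)/2}$ with $\rho>0$ small. Then $(S_{1/2})$ holds for the standard Gaussian kernel, but the copula density has a jump. A Gaussian source condition on the unit square would force that density to be continuous, by interpolation between $L^2$ and Sobolev spaces of high order.

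## 4. Invariant Estimators

Let $n=2^J$ be the largest power of two not exceeding $m/5$. Pairing the $X$ of one observation with the $Y$ of another gives a draw from $Q$. We can therefore form three independent samples of size $n$: one from $P$, one from $Q$, and a *pilot* sample from $Q$. Let $P_n,Q_n$ be the empirical measures of the first two. We always convert an estimate $\widehat\theta$ of $\|r\|^2$ into an estimate of $D_{HS}$ by truncating $\widehat\theta-1$ to $[0,1]$.

### 4.1. A Rank Kernel

For $j\in\{0,1,\dots\}^p$ with $|j|=\sum_i j_i\le J$, define a partition $\Pi_j$ of $\mathbb R^p$ as follows. Perform $j_1$ rounds of splitting along coordinate 1, then $j_2$ rounds along coordinate 2, and so on. In each round, split every current cell at the lower median of its pilot points, with the median going to the lower half.

Each cell of $\Pi_j$ contains $2^{J-|j|}$ pilot points. Cells with $|j|=J$ are called *leaves*. There are $L=\binom{J+p}{p}$ partitions, and we set
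$$K(z,z')=\frac1L\sum_{|j|\le J}\mathbf 1\{z,z'\text{ lie in the same cell of }\Pi_j\}.$$
The values of $K$ on the data depend only on ranks.

**Theorem 3.** *(Domination of all scales) With probability at least $1-1/n$, simultaneously for all $\kappa\in\mathcal K_p$,*
$$T_\kappa\preceq C\,8^pL^2\Big(T_K+\frac{\log n}{n}I\Big).$$

Running the estimator of Theorem 1 with $K$ gives the next result.

**Theorem 4.** *(Rank kernel estimator) There is an estimator depending only on ranks such that, whenever $(S_{1/4})$ holds for some kernels in the classes $\mathcal K$,*
$$\mathbb E|\widehat D-D_{HS}|\le C\,8^{p/2}\binom{J+p}{p}\sqrt{\frac{\log m}{m}} .$$

This estimator does not need to know the kernels, their bandwidths or the scale.

### 4.2. Searching over Scales

The factor in Theorem 4 is too large in high dimension. There we optimize over the scale instead. Let $\mathcal F$ be the union of the unit balls of $\mathcal H_\kappa$ over $\kappa\in\mathcal K_p$, and put
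$$\widetilde\theta=\sup_{f\in B\mathcal F}\big(2P_nf-Q_nf^2\big).\tag{1}$$
Changes of scale preserve $\mathcal F$, so $\widetilde\theta$ depends only on ranks.

**Theorem 5.** *(Scale search estimator) For a choice of $B$ depending only on $m,p,a$, whenever $(S_a)$ holds for some kernels in the classes $\mathcal K$, the estimator obtained from (1) satisfies*
$$\mathbb E|\widehat D-D_{HS}|\le C\Big(\frac{p^4\log^4m}{m}\Big)^{\frac{2a}{2a+1}}.$$

## 5. Lower Bounds for Invariant Procedures

A change of scale can stretch a coordinate on one part of its range and shrink it on another. It can therefore select different relevant coordinates in each of many regions. Ranks do not reveal these choices, and the following bound measures the cost of searching for them.

**Theorem 6.** *(Invariant lower bound) Let $k$ be admissible and let $N,s,t,M$ be positive integers. Suppose there are $M$ distinct vectors $j\in\{0,1,\dots\}^d$ with $|j|=s$ and exactly $t$ nonzero entries. Put*
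$$\rho^2=\frac14\min\left\{\frac{\sqrt{2^{s-t}N\min(N,M)}}{m},\ (2^sN)^{-2a}\right\}.$$
*Then $\mathcal R_a^{\rm inv}(m,d)\ge\rho^2/4$. Moreover, for every invariant test of independence against $\{P\in\mathcal P_a(k):D_{HS}\ge\rho^2/2\}$, the two worst-case error probabilities sum to at least $1/2$.*

Take $a=1/4$ and $d/\log m\to\infty$. With the parameters in Section E, no test based on coordinatewise ranks reliably detects all dependence of size $m^{-1/3-o(1)}$ in this class. By Theorem 1 and Markov's inequality, a test using the given scale detects dependence of size $C\sqrt{\log m/m}$.

## 6. Conditional and Generalized Measures

Let $X'=(X,Z)$, and let $V_{YX'}$ be the operator $f\mapsto\mathbb E[f(X')\mid Y]$ on centered $L^2$ functions. This is the kernel-free form of the normalized cross-covariance operator. The conditional measure is
$$D_{HS}(X,Y|Z)=\|V_{YX'}-V_{YZ}V_{ZX'}\|_{HS}^2 .$$

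**Theorem 7.** *(Conditional dependence) Suppose that $(X',Y)$ and $(Z,Y)$ satisfy $(S_a)$ for kernels in the classes $\mathcal K$. Then $D_{HS}(X,Y|Z)$ has rank-based estimators satisfying the bounds of Theorems 4 and 5, where $p$ is the dimension of $(X,Y,Z)$.*

*Proof.* Let $\Pi$ be conditional expectation given $Z$, an orthogonal projection. Then $V_{YZ}V_{ZX'}=V_{YX'}\Pi$, so
$$D_{HS}(X,Y|Z)=\|V_{YX'}\|_{HS}^2-\|V_{YX'}\Pi\|_{HS}^2=D_{HS}(X',Y)-D_{HS}(Z,Y).$$
Estimate the two terms separately. □

No source condition on $(Z,X')$ is needed. Such a condition cannot hold for continuous $Z$, because $V_{ZX'}$ fixes every centered function of $Z$.

The measures of Reddi and Póczos for sets of variables are sums of pairwise measures. If each summand satisfies the hypotheses above, the error bounds add.

## 7. Conclusion

Under $(S_{1/4})$ for an admissible kernel, scale invariance preserves the optimal exponent exactly when $d=o(\log m)$. It lowers the exponent from $1/2$ to $1/3$ when $d/\log m\to\infty$ and $d=m^{o(1)}$.

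When $d\asymp\log m$, we have proved a polynomial loss but have not found its exact exponent. Our bounds also do not match when $d$ is a power of $m$. Finally, we do not know an efficient algorithm for (1).

# Supplementary Material

The published results (F1)–(F4) used below are stated in Section F.

## A. Proof of Theorem 1

We prove the upper bound here. The lower bound is proved at the end of Section D.

**Lemma 1.** *Under $(S_a)$, the kernel $\kappa=\frac14(1+k_X)(1+k_Y)$ belongs to $\mathcal K_p$, and $r=T_\kappa^au$ with $\|u\|\le6$.*

*Proof.* The classes $\mathcal K$ contain the constant kernel $1$ and are closed under mixtures and tensor products. Hence $\kappa\in\mathcal K_p$.

If $\phi$ is the feature map of $k_X$, then
$$\langle h,T_X^\circ h\rangle=\|\mathbb E[h\phi]-\mathbb Eh\,\mathbb E\phi\|^2\le2\|\mathbb E[h\phi]\|^2+2(\mathbb Eh)^2.$$
The same holds for $Y$, so $T_X^\circ\otimes T_Y^\circ\preceq16T_\kappa$. The projection onto constants is at most $4T_\kappa$. Apply (F1) separately to $r-1$ and to $1$, and use $16^a+4^a\le6$. □

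In the next two lemmas, $\kappa$ is any measurable kernel with separable RKHS and $\kappa(z,z)\le1$. Write $T=T_\kappa$.

**Lemma 2.** *For all $v\in L^2(Q)$, we have $\|T^{1/4}v\|_{L^4(Q)}\le\|v\|$.*

*Proof.* Let $M_w$ be multiplication by a bounded $w\ge0$ with $\|w\|\le1$. The positive operator $T^{1/4}M_wT^{1/4}$ has the same spectral radius as $M_wT^{1/2}$. Its norm is therefore at most
$$\|M_wT^{1/2}\|_{HS}=\Big(\int w(z)^2\kappa(z,z)\,dQ\Big)^{1/2}\le1 .$$
Thus $\int w\,(T^{1/4}v)^2dQ\le\|v\|^2$. Take the supremum over $w$. □

**Lemma 3.** *Let $\epsilon=C_0\log n/n\le1$, where $C_0$ is a large absolute constant. There is an estimator $\widehat\theta$, computed from the values of $\kappa$ on $n$ draws from each of $P$ and $Q$, with the following property. If $r=(T+\epsilon)^{1/4}u$ and $\|u\|\le R$, then for an event $E$ of probability at least $1-1/n$,*
$$\mathbb E\big[\,|\widehat\theta-\|r\|^2|\,\mathbf 1_E\big]\le CR^2\sqrt\epsilon .$$

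*Proof.* **Regularized target.** Let $\phi(z)=\kappa(\cdot,z)$ and set
$$\mu=P\phi,\qquad \Gamma=Q(\phi\otimes\phi)+\epsilon I,\qquad f_*=\Gamma^{-1}\mu,\qquad\theta_*=\langle\mu,f_*\rangle_{\mathcal H_\kappa}.$$
As a function, $f_*=T(T+\epsilon)^{-1}r$. We have $1\le\|r\|^2\le2R^2$ and
$$0\le\|r\|^2-\theta_*=\langle u,\epsilon(T+\epsilon)^{-1/2}u\rangle\le R^2\sqrt\epsilon.\tag{2}$$
Also $f_*=T^{1/4}[T(T+\epsilon)^{-1}]^{3/4}u$, so $\|f_*\|_{L^4(Q)}\le R$ by Lemma 2.

Put $\psi=\Gamma^{-1/2}\phi$. Then $\|\psi(z)\|^2\le1/\epsilon$ and $Q(\psi\otimes\psi)\preceq I$. Define $\Psi w=\int w\,\psi\otimes\psi\,dQ$. Using $2|w(z)w(z')|\le w(z)^2+w(z')^2$ gives
$$\|\Psi w\|_{HS}^2\le\iint w(z)^2\langle\psi(z),\psi(z')\rangle^2\,dQ(z')\,dQ(z)\le\|w\|^2/\epsilon.\tag{3}$$
By duality, every Hilbert–Schmidt operator $S$ satisfies
$$\big\|\langle\psi(\cdot),S\psi(\cdot)\rangle\big\|\le\epsilon^{-1/2}\|S\|_{HS}.\tag{4}$$

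**The estimator.** Form the empirical version $\widehat\Gamma$ of $\Gamma$ from half of the $Q$ sample. Let $E$ be the event that $\|\Gamma^{-1/2}(\widehat\Gamma-\Gamma)\Gamma^{-1/2}\|\le1/3$. By (F2), it has probability at least $1-1/n$.

From now on, condition on this half sample and assume $E$. The self-adjoint operator $A=\Gamma^{1/2}\widehat\Gamma^{-1}\Gamma^{1/2}$ then satisfies $\|A\|\le3/2$ and $\|I-A\|\le1/2$.

From the unused data form $2J+1$ batches, each with $b=\lfloor n/(4J+2)\rfloor$ draws from each law. For $C_0$ large, $b\epsilon\ge9$. Starting from $f_0=0$, iterate
$$f_{l+1}=f_l+\widehat\Gamma^{-1}(\widehat\mu_l-\widehat\Gamma_lf_l),\qquad 0\le l<J,$$
where $\widehat\mu_l,\widehat\Gamma_l$ are the empirical versions of $\mu,\Gamma$ on a fresh batch. Run this iteration twice on disjoint batches, obtaining $f=f_J$ and an independent copy $f'$. With the empirical measures $P_b,Q_b$ of the last batch, set
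$$\widehat\theta=P_b(f+f')-Q_b(ff')-\epsilon\langle f,f'\rangle_{\mathcal H_\kappa}.$$
All iterates lie in the span of the sample features, so $\widehat\theta$ depends only on the Gram matrix.

**Moments of the iterates.** Let $e_l=\Gamma^{1/2}(f_l-f_*)$, so that $f_l(z)=f_*(z)+\langle e_l,\psi(z)\rangle$. With $P_b,Q_b$ now referring to batch $l$,
$$e_{l+1}=(I-A)e_l+A\xi_l,\qquad \xi_l=(P_b-P)\psi-(Q_b-Q)(f_l\psi).$$
The vector $\xi_l$ has mean zero given the earlier batches. Therefore
$$\|\mathbb Ee_l\|^2\le4^{-l}\theta_*\le2R^24^{-l}.$$
Put $w_l(z)=r(z)+\mathbb Ef_l(z)^2$ and $c_l=\|\operatorname{Cov}(e_l)\|_{HS}$. Since $\mathbb E\,\xi_l\otimes\xi_l\preceq b^{-1}\Psi w_l$, inequality (3) gives
$$c_{l+1}\le\frac{c_l}4+\frac{9\|w_l\|}{4b\sqrt\epsilon}\le\frac{c_l}4+\frac{\sqrt\epsilon}4\|w_l\|.$$
Split $\mathbb Ef_l(z)^2$ into squared mean and variance, and use (4) for the variance. This yields
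$$\begin{aligned}\|w_l\|&\le\|r\|+2\|f_*\|_{L^4(Q)}^2+2\|\mathbb Ee_l\|^2/\epsilon+c_l/\sqrt\epsilon\\&\le4R^2(1+4^{-l}/\epsilon)+c_l/\sqrt\epsilon .\end{aligned}$$
Consequently $c_{l+1}\le c_l/2+R^2\sqrt\epsilon\,(1+4^{-l}/\epsilon)$. As $c_0=0$, we obtain $c_l\le R^2\sqrt\epsilon\,(2+2^{2-l}/\epsilon)$. Since $2^{-J}\le\epsilon$,
$$c_J\le6R^2\sqrt\epsilon,\qquad\|w_J\|\le14R^2.$$

**The last batch.** Given $f,f'$, the mean of $\widehat\theta$ is $\theta_*-\langle e_J,e_J'\rangle$. Independence of the two runs gives
$$\mathbb E\langle e_J,e'_J\rangle^2=\|\mathbb E\,e_J\otimes e_J\|_{HS}^2\le(c_J+\|\mathbb Ee_J\|^2)^2\le CR^4\epsilon .$$
The expected conditional variance of $\widehat\theta$ is at most
$$b^{-1}\,\mathbb E\big[P(f+f')^2+Q(f^2f'^2)\big]\le5\|w_J\|^2/b\le CR^4\epsilon.$$
Together with (2), these bounds prove the lemma. □

Under $(S_a)$, Lemma 1 and $\|T_\kappa\|\le1$ give $r=(T_\kappa+\epsilon)^{1/4}u$ with $\|u\|\le6$. Apply Lemma 3. After truncation, the complement of $E$ contributes at most $1/n$. This proves the upper bound. □

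## B. Proofs of Theorems 3 and 4

**Leaves have small mass.** Every finite endpoint of a leaf is a coordinate of a pilot point. There are at most $(n+1)^{2p}$ ways to choose the indices of these points.

Fix a choice and condition on the chosen points. If the resulting box has $Q$-mass above $\delta$, the probability that it contains at most one other pilot point is at most $n(1-\delta)^{n-2p-1}$. By a union bound, with probability at least $1-1/n$ every leaf has mass at most
$$\delta=Cp\log n/n.$$
This is trivial when $n<4p+2$. We work on this event.

**Decomposing a box.** We claim that each box $B$ is a disjoint union of at most $4^pL$ pieces, each of which is a cell or a subset of a leaf.

Start from the cell $\mathbb R^p$ and process the coordinates in order. At coordinate $i$, take each retained cell and descend through its successive median splits along that coordinate. Discard a cell if it is disjoint from the $i$th constraint of $B$. Otherwise, retain it and stop descending if it is a leaf or lies within that constraint.

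At each depth of this descent, at most two cells straddle an end of the constraint interval. Hence at most four cells are reached at each depth. By induction, after coordinate $i$ at most $4^i$ cells are retained for each index $j$. At the end, the retained cells are disjoint and cover $B$, and those that are not leaves lie inside $B$. Their intersections with $B$ are the required pieces.

**Partition kernels.** Let $\Pi$ be any countable partition into boxes, and let $T_\Pi$ be the operator of the kernel $\sum_{B\in\Pi}\mathbf 1_B(z)\mathbf 1_B(z')$. The pieces of all the boxes are disjoint, so each cell occurs as a piece at most once. A piece $S$ inside a leaf satisfies $(\int_Sh\,dQ)^2\le\delta\int_Sh^2dQ$. By Cauchy–Schwarz,
$$\langle h,T_\Pi h\rangle=\sum_{B\in\Pi}\Big(\int_Bh\,dQ\Big)^2\le4^pL\big(L\langle h,T_Kh\rangle+\delta\|h\|^2\big).\tag{5}$$

**Warped Gaussian kernels.** The standard normal density is at most twice the standard Cauchy density. Taking Fourier transforms and products gives the kernel inequality
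$$e^{-\|y-y'\|_2^2/2}\preceq2^p\,e^{-\|y-y'\|_1}.$$
Cut each axis at the points of an independent unit-rate Poisson process. Then $y$ and $y'$ share a grid cell with probability $e^{-\|y-y'\|_1}$.

The preimage of a grid under any warp is a partition into boxes. Every $\kappa\in\mathcal K_p$ is therefore dominated by $2^p$ times an average of partition kernels. Theorem 3 follows from (5) and $p\le L$. □

**Proof of Theorem 4.** Condition on a pilot sample for which Theorem 3 holds. By Lemma 1 and (F1),
$$r=(T_K+\epsilon)^{1/4}u,\qquad\|u\|^2\le C\,8^{p/2}L.$$
Apply Lemma 3 with the kernel $K$ to the other two samples. Their Gram matrix depends only on ranks. The exceptional events contribute at most $2/n$. □

## C. Proof of Theorem 5

For independent uniform signs $\sigma_i$, define
$$\operatorname{Rad}_n(\mathcal F)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(z_i)\Big|.$$

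**Lemma 4.** $\operatorname{Rad}_n(\mathcal F)\le C\big(p^2+\sqrt{p\log n}\big)/\sqrt n$.

*Proof.* Warps have unbounded range, so we first localize the Gaussian kernel $G(y,y')=e^{-\|y-y'\|_2^2/2}$.

**Localization.** The function $\operatorname{tri}(t)=(1-|t|/(2p))_+$ is the Fourier transform of a symmetric probability measure $\pi$. Let $\varphi$ be the standard normal density. The spectral density of $e^{-t^2/2}\operatorname{tri}(t)$ is
$$\begin{aligned}(\varphi*\pi)(\omega)&=\varphi(\omega)\int\cosh(\omega v)\,e^{-v^2/2}\,\pi(dv)\\&\ge\varphi(\omega)\int\operatorname{tri}(t)\varphi(t)\,dt\ \ge\ \Big(1-\frac1{2p}\Big)\varphi(\omega).\end{aligned}$$
Since $(1-1/(2p))^p\ge1/2$, it follows that
$$G(y,y')\preceq2\,G(y,y')\prod_{i=1}^p\operatorname{tri}(y^i-y'^i).\tag{6}$$
The product in (6) is the probability that $y,y'$ share a cube of a uniformly shifted grid of side $2p$.

Fix $z_1,\dots,z_n$, and let $\phi$ be the feature map of $G$. Boxes cut out at most $n^{2p}$ nonempty index sets $I$ from these points. For each, put
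$$W_I=\sup_g\ |I|^{-1/2}\Big\|\sum_{i\in I}\sigma_i\phi(g(z_i))\Big\|,$$
where $g$ ranges over warps with values in $[0,2p]^p$.

Now let $g$ be an arbitrary warp. The points that it sends into one grid cube form one of the sets $I$. On these points, a translate of $g$ agrees with a warp into $[0,2p]^p$. Apply (6), sum over cubes and average over shifts. Averaging also over warps shows that every $\kappa\in\mathcal K_p$ satisfies
$$\sum_{i,i'}\sigma_i\sigma_{i'}\kappa(z_i,z_{i'})\le2n\max_IW_I^2.\tag{7}$$

**Chaining.** The map $\phi$ is 1-Lipschitz. By (F3), the process defining $W_I$ has sub-Gaussian increments for the metric
$$\Big(|I|^{-1}\sum_{i\in I}\|g(z_i)-g'(z_i)\|_2^2\Big)^{1/2}.$$
Its index set has diameter at most $2p^{3/2}$. Covering each coordinate to accuracy $\delta/\sqrt p$ and using (F3) bounds its metric entropy at scale $\delta$ by $Cp^{5/2}/\delta$. Dudley's entropy bound gives
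$$\mathbb EW_I\le1+C\int_0^{2p^{3/2}}\sqrt{p^{5/2}/\delta}\,d\delta\le Cp^2.$$

Flipping one sign changes $W_I$ by at most $2|I|^{-1/2}$. The bounded differences inequality gives $\Pr(W_I>\mathbb EW_I+v)\le e^{-v^2/2}$. Hence $\mathbb E\max_IW_I\le C(p^2+\sqrt{p\log n})$.

The supremum of $|\sum_i\sigma_if(z_i)|$ over the unit ball of $\mathcal H_\kappa$ is the square root of the left side of (7). The lemma follows. □

We return to the theorem. The supremum in (1) can be restricted to a fixed countable subclass of $B\mathcal F$. Indeed, take finite rational mixtures of piecewise linear warps with rational parameters, and a countable dense subset of each RKHS ball. Uniform bounds below are applied to this subclass, which settles measurability.

Set
$$\eta=p^2\log^2n/\sqrt n,\qquad\lambda=\eta^{2/(2a+1)},\qquad B=6\lambda^{a-1/2}.$$
We may assume $\eta\le1$, since otherwise the claimed bound is trivial. Note that $B\eta=6\lambda^{2a}$ and $n^{-1/2}\le\lambda^{2a}$.

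**Overestimation.** Let $\Delta=\sup_{f}|P_nf-Pf|$. Symmetrization and Lemma 4 give $\mathbb E\Delta\le CB\eta$. By (F4), with probability at least $1-1/n$,
$$\|f\|\le(Q_nf^2)^{1/2}+CB\eta\quad\text{for all }f\text{ in the class}.$$
On this event, $Pf\le\|r\|\|f\|$ and $\|r\|^2\le2$ imply
$$2P_nf-Q_nf^2\le2\Delta+CB\eta+2\|r\|(Q_nf^2)^{1/2}-Q_nf^2\le\|r\|^2+2\Delta+CB\eta .$$

**Underestimation.** Write $r=T_\kappa^au$ as in Lemma 1, and let $f=T_\kappa(T_\kappa+\lambda)^{-1}r$. Spectral calculus and Lemma 2 give
$$\|f\|_{\mathcal H_\kappa}\le B,\qquad\|f-r\|\le6\lambda^a,\qquad\|f\|_{L^4(Q)}\le6.$$
Thus $\widetilde\theta\ge2P_nf-Q_nf^2$. The right side has mean $\|r\|^2-\|f-r\|^2$ and variance at most $C/n$.

After truncation, the expected error is at most $C\lambda^{2a}$, which is the stated bound. □

## D. Proof of Theorem 6

**The marginals.** Let $\beta$ be uniform on $\{0,\dots,N-1\}$. For $i\le d$, let $V^i$ be uniform on $\{0,\dots,2^s-1\}$ and $U^i$ uniform on $[0,1]$, all independent. Put
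$$X^i=2(2^s\beta+V^i)+U^i.$$
We call $\beta$ the block of $X$. Write $V^i_1,\dots,V^i_s$ for the binary digits of $V^i$, most significant first.

Let $Y$ be uniform on $([0,1]\cup[2,3])\times[0,1]^{d-1}$, and let $\chi(Y)=\pm1$ indicate its component. Let $Q$ be the product of these two laws. It belongs to $\mathcal P_a(k)$.

**The alternatives.** A parameter $\omega$ assigns to each block $b$ one of the $M$ vectors, $j(b)$, and a function $\sigma_b:\{0,1\}^{s-t}\to\{\pm1\}$. On block $b$, with $j=j(b)$, set
$$h_\omega(X)=\sigma_b\big((V^i_l)_{i\le d,\ 1\le l<j_i}\big)\prod_{i:\,j_i>0}(-1)^{V^i_{j_i}}.$$
This function has mean zero and takes the values $\pm1$. Since $\rho\le1/2$,
$$dP_\omega=(1+\rho\,h_\omega(x)\chi(y))\,dQ$$
defines a law with the same marginals as $Q$ and with $D_{HS}=\rho^2$.

**Changing the scale.** We show that $P_\omega$ is a limit of rescaled members of $\mathcal P_a(k)$.

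Group the values of $X^i$ according to the block $b$ and the first $j_i(b)$ digits of $V^i$. The convex hulls of the groups are disjoint compact intervals. Choose a change of scale $g_\tau$ that, in each coordinate, maps these intervals to intervals of length $1/\tau$ at mutual distance at least $\tau$.

Then $g_\tau(X)$ lies in one of $2^sN$ cubes of side $1/\tau$, at mutual distance at least $\tau$. The cube determines $h_\omega(X)$. Choose a point $x_v$ in each cube, and let $F_\tau=\sum_v\pm k(\cdot,x_v)$, with the signs given by $h_\omega$. By admissibility, as $\tau\to\infty$,
$$\|F_\tau\|^2_{\mathcal H_k}\to2^sN,\qquad F_\tau\circ g_\tau\to h_\omega\ \text{ uniformly on the support of }X.$$
The same construction for $Y$ gives $g'_\tau,F'_\tau$ with $\|F'_\tau\|_{\mathcal H_k}^2\to2$ and $F'_\tau\circ g'_\tau\to\chi$ uniformly.

Let bars denote centering under the transformed marginals. For large $\tau$, define the law
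$$dP_{\omega,\tau}=\big(1+\rho\,\bar F_\tau(g_\tau x)\,\bar F'_\tau(g'_\tau y)\big)\,dQ.\tag{8}$$
For $F\in\mathcal H_k$, the coefficients $\alpha_i$ of $\bar F$ in an eigenbasis of $T^\circ$, with eigenvalues $\lambda_i$, satisfy $\sum_i\alpha_i^2/\lambda_i\le\|F\|_{\mathcal H_k}^2$. Hölder's inequality then gives
$$\|(T^\circ)^{-a}\bar F\|_{L^2}^2\le\|\bar F\|_{L^2}^{2-4a}\,\|F\|_{\mathcal H_k}^{4a}.$$
Hence the image of $P_{\omega,\tau}$ under $(g_\tau,g'_\tau)$ has a representation as in Definition 2 with
$$\limsup_{\tau\to\infty}\|u\|^2\le\rho^2(2^{s+1}N)^{2a}\le1/2.$$
This image belongs to $\mathcal P_a(k)$ for large $\tau$.

An invariant statistic has the same distribution under $P_{\omega,\tau}$ as under its image, and the two laws have the same $D_{HS}$. The densities in (8) converge uniformly to that of $P_\omega$. So for any invariant estimator with values in $[0,1]$, the risk at $P_\omega$ is at most the worst-case risk over $\mathcal P_a(k)$. Restricting to such estimators loses nothing, by truncation. Likewise, the type II error of an invariant test at $P_\omega$ is at most its worst-case type II error over the alternative in the theorem.

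**The second moment.** Choose all the $j(b)$ and all values of the $\sigma_b$ independently and uniformly. Let $\bar P=\mathbb E_\omega P_\omega^{\otimes m}$, and let $\omega'$ be an independent copy of $\omega$.

If $j(b)\ne j'(b)$, then $j_i(b)>j'_i(b)$ for some $i$. On block $b$, flipping the digit $V^i_{j_i(b)}$ reverses $h_\omega$ and preserves $h_{\omega'}$. The two functions are therefore orthogonal on that block. With $q=2^{s-t}$,
$$\langle h_\omega,h_{\omega'}\rangle=\frac1{Nq}\sum_b\mathbf 1\{j(b)=j'(b)\}\sum_{v\in\{0,1\}^{s-t}}\sigma_b(v)\sigma'_b(v).$$
Put $x=m\rho^2/(Nq)$. Then
$$\int\Big(\frac{d\bar P}{dQ^{\otimes m}}\Big)^2dQ^{\otimes m}=\mathbb E\big(1+\rho^2\langle h_\omega,h_{\omega'}\rangle\big)^m\le\Big(1+\frac{(\cosh x)^q-1}{M}\Big)^N.$$
The choice of $\rho$ gives $qx^2\le\min(N,M)/(16N)$. Thus $(\cosh x)^q-1\le qx^2$, and the last display is at most $e^{1/16}$.

It follows that $\mathrm{TV}(\bar P,Q^{\otimes m})\le1/2$, which proves the testing claim. It also gives
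$$\mathbb E_{Q^{\otimes m}}|\widehat D|+\mathbb E_{\bar P}|\widehat D-\rho^2|\ge\rho^2/2,$$
which proves the estimation claim. □

**Lower bound in Theorem 1.** Take $N=s=t=1$, fix $\omega$, and consider the images of the laws (8) at $\rho=1/4$ and $\rho=1/4+1/(8\sqrt m)$. For large $\tau$ both belong to $\mathcal P_a(k)$, because $4^{2a}\rho^2\le9/16$. Their values of $D_{HS}$ differ by at least $c/\sqrt m$, and their chi-square divergence is at most $1/(16m)$. Their $m$-fold products are within total variation $1/2$, so every estimator has risk at least $c/\sqrt m$ at one of them. □

## E. Proof of Theorem 2

**Upper bound in (i).** This argument also covers $d=1$. If $d>\ell$ or $\Phi=m$, then $\Phi\ge m/2$ and the bound is trivial. Otherwise $\Phi=\binom{\ell+d}d\ge\max(2^d,\ell+1)$, and $\binom{J+2d}{2d}\le\Phi^2$. Theorem 4 with $p=2d$ bounds the risk by
$$C\,\Phi^3\,\Phi^2\,\Phi^{1/2}\,m^{-1/2}\le C\Phi^6m^{-1/2}.$$

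**Lower bound in (i).** Let $s=\lfloor\ell/4\rfloor$ and $t=\min(d,\lfloor s/16\rfloor)\ge2$. In Theorem 6, use all vectors with sum $s$ whose nonzero entries are exactly the first $t$. Their number is $M=\binom{s-1}{t-1}$, which satisfies $(s/t)^{t/2}\le M\le2^s$. Since $s/t\ge16$,
$$W:=2^{-t}M\ge(s/t)^{t/4}.$$
Take $N=\lceil m/(2^s\sqrt W)\rceil$. Then $N\ge M$, because $m\ge2^{4s}$. At $a=1/4$, both entries of the minimum in Theorem 6 are at least $W^{1/4}/\sqrt{2m}$.

It remains to compare $W$ with $\Phi$. If $t=d$, then $\log\Phi\le d\log(e(1+\ell/d))\le Ct\log(s/t)$. If $t=\lfloor s/16\rfloor$, then $\log\Phi\le\log m\le Ct$. In both cases $W\ge\Phi^c$.

**Part (ii).** We have
$$2^{\min(d,\ell)}\le\Phi\le\big(e(1+\ell/d)\big)^d.$$
Hence $\Phi=m^{o(1)}$ exactly when $d=o(\log m)$. Apply (i), using Theorem 1 for the lower bound when $d=1$.

**Part (iii).** Since $d=m^{o(1)}$, Theorem 5 gives the upper bound. For the lower bound, take
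$$s=t=\Big\lceil\frac{\log m}{\log(d/\log m)}\Big\rceil=o(\log m),\qquad N=\lceil m^{1/(2a+1)}\rceil,$$
and use all zero-one vectors with $t$ ones. For large $m$,
$$M=\binom dt\ge(d/\log m)^t\ge m\ge N.$$
Theorem 6 gives
$$\mathcal R_a^{\rm inv}(m,d)\ge c\,2^{-t}m^{-2a/(2a+1)}=m^{-2a/(2a+1)-o(1)}.\qquad\square$$

## F. Published Results Used in the Proofs

**(F1)** *(Löwner–Heinz inequality and Douglas, 1966.)* Let $A,B$ be bounded operators with $0\preceq A\preceq\lambda B$, and let $0<a\le1/2$. Then $A^{2a}\preceq\lambda^{2a}B^{2a}$. Consequently, for every $u$ there is $u'$ with $A^au=B^au'$ and $\|u'\|\le\lambda^a\|u\|$.

**(F2)** *(Bernstein's inequality with intrinsic dimension; Tropp, 2015; Minsker, 2017.)* Let $\psi_1,\dots,\psi_n$ be i.i.d. in a separable Hilbert space, with $\|\psi_1\|^2\le\beta$, $\beta\ge1$ and $\mathbb E\psi_1\otimes\psi_1\preceq I$. Then
$$\Pr\Big(\Big\|\frac1n\sum_i\psi_i\otimes\psi_i-\mathbb E\psi_1\otimes\psi_1\Big\|>\frac13\Big)\le C\beta e^{-cn/\beta}.$$

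**(F3)** For vectors $v_i$ in a Hilbert space and independent uniform signs $\sigma_i$,
$$\Pr\Big(\Big\|\sum_i\sigma_iv_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_i\|v_i\|^2}\Big)$$
(Pinelis, 1994). The nondecreasing functions $\mathbb R\to[0,1]$ have metric entropy at most $C/\delta$ at scale $\delta$, in $L^2$ of any probability measure (van der Vaart & Wellner, 1996, Theorem 2.7.5).

**(F4)** *(Srebro et al., 2010, Theorem 1, for the loss $t^2$.)* Let $\mathcal G$ be a countable class of measurable functions bounded by $B$ in absolute value. Put $\zeta=\operatorname{Rad}_n(\mathcal G)\log^{3/2}n+B\sqrt{\log n/n}$. With probability at least $1-1/n$, every $f\in\mathcal G$ satisfies
$$Qf^2\le Q_nf^2+C\big(\zeta\sqrt{Q_nf^2}+\zeta^2\big).$$
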